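# How Many LPs Does the 2nd-best MAP Problem Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The second best assignment of a graphical model on $n$ variables can be found by solving $n$ MAP problems. Fromer and Globerson showed that on a tree one linear program (LP) with one extra inequality is enough, and they proposed spanning tree inequalities for other graphs. We determine the limits of this approach for binary pairwise models on the complete graph. Each LP receives the exact marginal polytope for free, and may add any constraints and auxiliary variables that do not depend on the potentials. The gap is the worst-case factor by which the LPs underestimate the difference between the two best values.

With one LP, the spanning tree inequalities have gap $(1/4+o(1))n$, and no system of $e^{o(n)}$ inequalities improves the constant $1/4$. With any fixed number $c$ of LPs, each with $e^{o(n^{1/c})}$ inequalities, the best gap is $\Theta(n^{1/c})$. An exact answer requires $\Omega(n)$ LPs or exponentially many inequalities. Weaker lower bounds follow for every graph of large tree-width.

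---

The classical way to pass from the MAP assignment to the second best one is to partition the remaining assignments and solve a MAP problem in each part. The method of Lawler [14] and Nilsson [17] uses $n$ parts. Fromer and Globerson [10] suggested solving a single LP instead, with the MAP assignment cut off by linear inequalities. Their LP is exact on trees and junction trees. On other graphs it uses one inequality per spanning tree, works well in experiments, and can be solved by message passing [5]. They asked which non-tree graphs admit a compact exact description.

On a graph with cycles there are two difficulties: describing the marginal polytope, and removing one vertex from it. Much is known about the first. The marginal polytope of the complete graph needs exponentially many inequalities [9], small LPs cannot approximate it [6, 7], and the exact bound extends to graphs with large grid minors [1]. These results leave open whether, once a good MAP relaxation is in hand, a few well chosen cuts will give the second best assignment. Angulo et al. [3] remove a vertex from any 0/1 polytope, but their construction uses one copy of the polytope per coordinate.

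We isolate the second difficulty by making the marginal polytope free. We then prove matching upper and lower bounds for one LP, for any fixed number of LPs, and for exact solution. On the complete graph, two LPs with one inequality each have gap $O(\sqrt n)$, while one LP with subexponentially many inequalities has gap $\Omega(n)$.

The problem is related to bounding the probability of a union of events. The spanning tree inequality is a form of Hunter's bound [12], and our upper bounds use the polynomials of Linial and Nisan [15]. Their lower bound says that low-order marginals do not determine the probability of a union. It does not apply here, since pairwise marginals with enough inequalities give the second best value exactly. Kaski et al. [13] recently proved that computing the best union bound exactly is NP-hard. Our lower bounds concern LP size, and they are unconditional.

## 1 The 2nd-best MAP problem and its LP schemes

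Let $f$ be a pairwise objective on a graph $G$ with $n$ binary variables and a unique MAP assignment. After relabeling states, that assignment is $\mathbf 0$. We work with $g(x)=f(\mathbf 0)-f(x)$. Thus a *model* on $G$ is a multilinear quadratic polynomial whose quadratic terms lie on edges of $G$, with $g(\mathbf 0)=0$ and with positive *margin*

$$\Delta(g)=\min_{x\ne \mathbf 0}g(x).$$

For $d\ge2$, let $v(x)$ list the monomials $\prod_{i\in I}x_i$ with $1\le |I|\le d$. Let $\mathcal M_d$ be the convex hull of all the $v(x)$. This is the exact marginal polytope for all sets of at most $d$ variables. A polynomial $q$ of degree at most $d$ is an affine function of $v(x)$, and we write $q(\mu)$ for its value at a point $\mu$. We write $|x|$ for the number of ones in $x$.

**Definition 1.** *A scheme with $c$ LPs, order $d$ and size $s$ is a list of polyhedra $Q_1,\dots,Q_c$ whose union contains $v(x)$ for every $x\neq\mathbf 0$. Each $Q_j$ is described by at most $s$ linear inequalities, together with any number of linear equations and real auxiliary variables. Its value on a model $g$ is*

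$$\mathrm{LP}(g)=\min_j\ \min_{\mu\in\mathcal M_d\cap Q_j} g(\mu). \tag{1}$$

*Its gap on $G$ is the supremum of $\Delta(g)/\mathrm{LP}(g)$ over all models on $G$. The scheme is exact if the gap is 1.*

The inequalities of $\mathcal M_d$ do not count towards the size. Replacing $\mathcal M_d$ by an outer bound can only increase the gap. The $Q_j$ may depend on the graph and on the excluded assignment, but not on $g$. A cutting plane algorithm that draws its cuts from a fixed family is no stronger than the scheme containing the whole family.

For example, the inequality $\sum_i\mu_i\ge1$ of Santos [21] is a scheme with $c=s=1$. The Lawler–Nilsson partition is an exact scheme with $c=n$. In our coordinates, the spanning tree inequalities of [10] read

$$\sum_i\mu_i-\sum_{ij\in T}\mu_{ij}\ge1\qquad\text{for all spanning trees }T. \tag{2}$$

They form a scheme with $c=1$ and polynomial size, as one sees by dualizing Martin's compact LP for spanning trees [16].

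Until Section 4, the graph is the complete graph $K_n$. We begin with the upper bounds, which are simple.

**Lemma 1.** *There are schemes of size at most 1 with:*

1. *one LP, order $d$, and gap at most $1+(n-1)/d^2$;*
2. *$c$ LPs, order 2, and gap at most $1+(n^{1/c}-1)/4$;*
3. *$\lceil n/d\rceil$ LPs, order $d$, and gap 1.*

*Proof.* Take an interval $[\ell,\kappa\ell]$ with $\ell>0$ and $\kappa>1$, and let $\xi$ be the decreasing affine map taking it onto $[-1,1]$. As in [15], use the Chebyshev polynomial $T_d$ to define

$$q(k)=\frac{T_d(\xi(0))-T_d(\xi(k))}{T_d(\xi(0))-1}.$$

Then $q(0)=0$, and $q\ge1$ on the interval. Since $T_d(\xi(0))\ge1+2d^2/(\kappa-1)$, we have $q(k)\le\rho:=1+(\kappa-1)/d^2$ whenever $T_d(\xi(k))\ge-1$. This condition holds on the interval, and for $d=2$ it holds for all real $k$.

Impose the single inequality $\mathbb E\,q(|x|)\ge1$. If $q\le\rho$ on $\{1,\dots,n\}$, every distribution satisfying it has $\Pr[x\ne\mathbf 0]\ge1/\rho$, and hence $\mathbb E\,g\ge\Delta(g)/\rho$. For part 1, use the interval $[1,n]$. For part 2, use $d=2$ and the intervals $[n^{(j-1)/c},n^{j/c}]$.

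For part 3, split the variables into blocks of size at most $d$. The $j$th LP requires that block $j$ be all zero with probability 0. ∎

For $d=2$, the polynomial in part 1 is $q(k)=k-\frac2n\binom k2$. Its inequality is the average of Eq. 2 over the $n$ stars. So the spanning tree inequalities have gap at most $(n+3)/4$.

## 2 A lower bound for a single LP

The inequality in part 1 of Lemma 1 sees only the distance from the MAP assignment. One might expect a large system with auxiliary variables to do much better. Our first theorem shows that even the leading constant cannot be improved.

**Theorem 1.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $2\le d\le\delta\sqrt{n/\ln n}$, then every scheme with one LP, order $d$ and size at most $\exp(\delta n/d^2)$ has gap at least $(1-\varepsilon)n/d^2$ on $K_n$.*

In particular, the spanning tree inequalities have gap $(1/4+o(1))n$. This is asymptotically optimal among single LPs of order 2 and size $e^{o(n)}$.

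All our lower bounds use the same models. Fix $r\ge2$, and form $m=\lfloor n/r\rfloor$ disjoint *cells* of $r$ variables each. A vector $a\in[r]^m$ *selects* one variable in each cell.

**Definition 2.** *Let $t=t_a(x)$ be the number of selected variables that equal 1, and set*

$$g_a(x)=t+(1-t)|x|+n\,t(t-1). \tag{3}$$

This quadratic equals $|x|$ when $t=0$, equals 1 when $t=1$, and is at least 2 when $t\ge2$. So it is a model with margin 1.

We first turn a scheme into a family of polynomials. Call a function $F(a)H(x)$ with $F,H\ge0$ a *rectangle*. For each $x\ne\mathbf 0$, fix a *label* $j(x)$ with $v(x)\in Q_{j(x)}$.

**Lemma 2.** *Suppose the scheme has finite gap $\rho$. There are polynomials $L_{a,j}$ of degree at most $d$, with $L_{a,j}(\mathbf 0)=0$, such that the function*

$$\Lambda(a,x)=L_{a,j(x)}(x)\quad(x\neq\mathbf 0),\qquad \Lambda(a,\mathbf 0)=0$$

*has the following properties:*

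1. *$1\le\Lambda(a,x)\le\rho\, g_a(x)$ for all $x\ne\mathbf 0$.*
2. *Each of $\Lambda$ and $\Lambda-\mathbb 1[x\ne\mathbf 0]$ is a sum of $S=c(s+1)$ rectangles.*

*Proof.* If label $j$ is unused, take $L_{a,j}=0$. Otherwise $\mathcal M_d\cap Q_j$ is nonempty, and $\rho g_a-1$ is nonnegative on it. By Farkas' lemma, $\rho g_a-1=\ell+\ell'$, where $\ell$ and $\ell'$ are affine, $\ell\ge0$ on $Q_j$, and $\ell'\ge0$ on $\mathcal M_d$.

Thus $\ell\le\rho g_a-1$ at every assignment, and in particular $\ell(\mathbf 0)\le-1$. Set $L_{a,j}=1+\ell/|\ell(\mathbf 0)|$. Part 1 follows because $\rho g_a-1\ge0$ away from $\mathbf 0$.

Part 2 is Yannakakis' factorization argument [22]. For each $x\neq\mathbf 0$, fix auxiliary values witnessing $v(x)\in Q_{j(x)}$, and let $\sigma_1(x),\dots,\sigma_s(x)\ge0$ be the slacks of the inequalities. Farkas' lemma for this lifted system gives coefficients $\lambda_{jk}(a)\ge0$ with

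$$L_{a,j}(x)-1=\lambda_{j0}(a)+\sum_{k=1}^s\lambda_{jk}(a)\sigma_k(x)\qquad\text{whenever }j(x)=j.$$

Multiply by $\mathbb 1[j(x)=j]$ and sum over $j$. To obtain $\Lambda$ itself, add 1 to each $\lambda_{j0}$. ∎

So $\Lambda\le\rho$ when $t=1$, whereas for $t=0$ we know only that $\Lambda\le\rho n$. We next show that for a small scheme the stronger bound nearly holds at $t=0$ as well, after a random perturbation.

**Definition 3.** *Given $a$ and a set $W$ of $w$ cells, a probe on $W$ of density $p$ is a random assignment $u$. Its unselected variables in $W$ are independent Bernoulli$(p)$, and all its other variables are 0.*

*Let $D_0$ be the law of $(a_W,u)$ when $a_W$ is uniform. Let $D_1$ be obtained from $D_0$ by choosing a uniform cell of $W$, setting its selected variable to 1, and setting its other variables to 0.*

**Lemma 3.** *For $r\ge2$ and $0<\varepsilon\le1/2$ there is $\gamma=\gamma(r,\varepsilon)\in(0,1]$ such that the following holds for all $w\geq 1$ and $0<p\le1-\varepsilon$. If a rectangle $R$ is at most 1 on the support of $D_0$, then*

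$$(1-\varepsilon)\,\mathbb E_{D_0}R\le\mathbb E_{D_1}R+e^{-\gamma pw}.$$

This is a variant of Razborov's lemma on set disjointness [19], in the sharp form of [6]. We need it uniformly in the density, so we prove it in Appendix A.

**Lemma 4.** *In the setting of Lemmas 2 and 3, fix an assignment $y$ that vanishes on $W$. The fraction of vectors $a$ for which*

$$t_a(y)=0\quad\text{and}\quad\mathbb E_u\,\Lambda(a,y+u)>\rho/(1-\varepsilon)^2 \tag{4}$$

*is at most $\varepsilon^{-1}Sn\,e^{-\gamma pw}$.*

*Proof.* Fix $a$ outside $W$ so that $t_a(y)=0$. Let $\mathcal B$ be the set of $a_W$ satisfying Eq. 4, and let $\beta$ be its probability. The function $R=\mathbb 1[a_W\in\mathcal B]\,\Lambda(a,y+u)$ is a sum of $S$ rectangles, each at most $\rho n$ on the support of $D_0$.

By Eq. 4, $\mathbb E_{D_0}R\ge\beta\rho/(1-\varepsilon)^2$. Under $D_1$, the vector $a_W$ is uniform and $t_a(y+u)=1$, so $\mathbb E_{D_1}R\le\beta\rho$. Applying Lemma 3 to each rectangle gives

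$$\frac{\beta\rho}{1-\varepsilon}\le\beta\rho+S\rho n\,e^{-\gamma pw},$$

and the bound follows. ∎

With one LP, $\Lambda(a,\cdot)$ is a single polynomial that vanishes at $\mathbf 0$ and is at least 1 on unit vectors. Its mean on a probe therefore has slope at least about $n$ at density 0. Its low degree forces the mean up to about $n/d^2$, while Lemma 4 bounds the mean by about $\rho$. Appendix B turns this into a proof of Theorem 1.

## 3 From one LP to several

With several LPs, each polynomial is at least 1 only on its own part of the assignment space, and the parts are arbitrary. For example, they could be defined by linear forms with random signs, which typically grow like $\sqrt{|x|}$. Nevertheless, splitting by distance as in Lemma 1 is optimal up to a constant factor.

**Theorem 2.** *For all fixed $c\ge1$ and $d\ge2$ there is $\delta>0$ such that, for all large $n$, every scheme with $c$ LPs, order $d$ and size at most $\exp(\delta n^{1/c})$ has gap at least $\delta n^{1/c}$ on $K_n$.*

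The proof is in Appendix C. It constructs assignments on which more and more of the polynomials $L_{a,j}$ are large. Each round combines about $n^{1/c}$ assignments from the previous round and makes one more polynomial large. Probes keep the polynomial of the assignment's own label small. After $c$ rounds no label is left.

The size limit in Theorem 2 is best possible up to a logarithmic factor in the exponent. For $c=1$, size $2^n$ gives an exact scheme. For $c\ge2$, let $Q_1$ be the convex hull of the $v(x)$ with $1\le|x|\le k$, which has size at most $n^k$. Cover $[k,n]$ by $c-1$ intervals as in Lemma 1. The gap is at most $(n/k)^{1/(c-1)}$, which is $o(n^{1/c})$ as soon as $k/n^{1/c}\to\infty$.

At the other end of the range, the $n$ subproblems of Lawler and Nilsson are necessary up to a constant factor, for schemes of bounded order and subexponential size.

**Theorem 3.** *There is an absolute constant $\delta>0$ such that every exact scheme on $K_n$, $n\geq 2$, with $c$ LPs, order $d$ and size $s$ satisfies*

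$$cd+\log_2(s+1)\ge\delta n.$$

*Proof.* Take $r=2$ and $p=\varepsilon=1/2$, and let $W$ contain all $m$ cells. By Lemma 2 with $\rho=1$, the function $\Lambda-\mathbb 1[x\ne\mathbf 0]$ is a sum of $S$ rectangles, and it vanishes when $t=1$. The indicator of the support of each rectangle is again a rectangle, with mean 0 under $D_1$. Lemma 3 gives

$$\Pr_{D_0}[\Lambda(a,u)\ne1]\le2^{-m}+2Se^{-\gamma m/2}\le3Se^{-\gamma m/2},$$

where the term $2^{-m}$ accounts for $u=\mathbf 0$.

As in the argument of Alon and Füredi [2], consider the product $\Pi_a=\prod_j(1-L_{a,j})$, viewed as a function of the $m$ unselected variables. It has degree at most $cd$ and equals 1 at $\mathbf 0$. Choose a monomial of maximum degree in its multilinear form. Every setting of the other variables leaves a nonzero polynomial, so $\Pi_a(u)\ne0$ with probability at least $2^{-cd}$.

But $\Lambda(a,u)=1$ implies $\Pi_a(u)=0$. Hence $2^{-cd}\le3c(s+1)e^{-\gamma m/2}$. Since $3c\le2^{cd}$ and $m\ge n/3$, the theorem follows. ∎

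## 4 2nd-best LPs for other graphs - Grid minors

Because the preceding theorems allow higher orders, they transfer to sparse graphs. We simulate a complete graph on a grid with crossing gadgets, as Aboulker et al. [1] do for the marginal polytope. The additional point is that each new variable depends on only two old ones. The free marginals of the new variables are therefore determined by old marginals of twice the order.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds whenever $G$ has a $Ck\times Ck$ grid minor. A scheme with $c$ LPs, order $d$, size $s$ and gap $\rho$ on $G$ yields a scheme with $c$ LPs, order $2d$, size $s$ and gap at most $\rho$ on $K_k$.*

The proof is in Appendix D. A planar graph of tree-width $w$ has a square grid minor of side $\Omega(w)$ [20], and an arbitrary graph of tree-width $w$ has one of side $\Omega(w^{1/10})$ [8]. Theorems 2–4 therefore give the following.

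**Corollary 1.** *Let $G$ have tree-width $w$. Put $k=w$ if $G$ is planar, and $k=w^{1/10}$ otherwise.*

1. *Every exact scheme on $G$ has $cd+\log_2(s+1)=\Omega(k)$.*
2. *For fixed $c$ and $d$ there is $\delta>0$ such that, for large $w$, every scheme of size at most $\exp(\delta k^{1/c})$ has gap at least $\delta k^{1/c}$ on $G$.*

The junction tree LP of [10] is an exact scheme with $c=1$ and $s\le n2^{w+1}+1$. So on planar graphs its exponential dependence on tree-width is unavoidable, even when the marginal polytope is free. At any fixed order, a family of planar graphs has exact single-LP schemes of polynomial size if and only if its tree-width is $O(\log n)$.[^1]

## 5 Conclusion

On a tree, excluding the MAP assignment costs one inequality. On the complete graph, at bounded order, it costs either linearly many LPs over the marginal polytope or exponentially many further inequalities. Between one LP and exact solution, the worst-case gap is governed by the number of LPs. For fixed $c$ and $d$ it is $\Theta(n^{1/c})$, whether each LP has one inequality or $e^{o(n^{1/c})}$ of them.

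These are worst-case bounds on the value certified by constraints that do not depend on the potentials. They are consistent with the good empirical results of [10].

Several questions remain. The number of LPs of polynomial size and fixed order needed for a constant gap is unbounded by Theorem 2, and is $O(\log n)$ by Lemma 1. Our use of Ramsey's theorem is too wasteful to determine it. We also do not know the best gap on grids, or whether Theorem 2 holds for semidefinite constraints.

## A Proof of Lemma 3

We use the conditioning method of Bar-Yossef et al. [4]. Set

$$\eta=\varepsilon/60,\qquad\kappa=\eta^2\varepsilon^r/r,\qquad\gamma=\varepsilon\kappa/4.$$

**One cell.** Let $\pi$ be the law of one cell $(\alpha,b)\in[r]\times\{0,1\}^r$ under $D_0$. Let $\lambda(\alpha,b)$ be a rectangle with $\mathbb E_\pi\lambda=1$. Put $\lambda_1=\mathbb E_\pi[\lambda\mid\alpha]$ and $\lambda_2=\mathbb E_\pi[\lambda\mid b]$, and define

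$$\Psi(\lambda)=\mathrm{KL}(\lambda\pi\,\|\,\lambda_1\pi)+\mathrm{KL}(\lambda\pi\,\|\,\lambda_2\pi).$$

With $e_\alpha$ denoting a unit vector, we claim that

$$\frac1r\sum_\alpha\lambda(\alpha,e_\alpha)\ge\Big(1-\frac\varepsilon2\Big)\Big(1-\frac{\Psi(\lambda)}{\kappa p}\Big). \tag{5}$$

We may assume $\Psi(\lambda)\le\kappa p$. Each pair $(\alpha,0)$, and each pair $(\alpha,e_{\alpha'})$ with $\alpha'\ne\alpha$, has $\pi$-probability at least $p\varepsilon^r/r$. By the inequality $\mathrm{KL}(P\|P')\ge\sum(\sqrt P-\sqrt{P'})^2$, at each such pair $\sqrt\lambda$ is within $\eta$ of both $\sqrt{\lambda_1}$ and $\sqrt{\lambda_2}$.

Hence every $\sqrt{\lambda_1(\alpha)}$ is within $2\eta$ of $\sqrt{\lambda_2(0)}$. Since $\lambda_1$ has mean 1, every $\sqrt{\lambda_1(\alpha)}$ is within $4\eta$ of 1. So $\sqrt\lambda$ is within $5\eta$ of 1 at all the pairs above. As $\lambda$ is a rectangle, for any $\alpha'\ne\alpha$,

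$$\lambda(\alpha,e_\alpha)=\frac{\lambda(\alpha,0)\,\lambda(\alpha',e_\alpha)}{\lambda(\alpha',0)}\ge\frac{(1-5\eta)^4}{(1+5\eta)^2}\ge1-30\eta.$$

This proves Eq. 5.

**Many cells.** Let $Z=\mathbb E_{D_0}R$. We may assume $Z\ge e^{-\gamma pw}$. The distribution $\nu=RD_0/Z$ then satisfies $\mathrm{KL}(\nu\|D_0)\le\ln(1/Z)\le\gamma pw$.

For $J\in\{1,2\}^w$, let $Y_i=a_i$ if $J_i=1$, and let $Y_i=u_i$ (the $r$ bits of cell $i$) if $J_i=2$. Under $D_0$, the cells are independent given $Y$. The chain rule, together with superadditivity of divergence from a product measure, gives

$$\sum_i\mathbb E_{Y\sim\nu}\,\mathrm{KL}\big(\nu(a_i,u_i\mid Y)\,\|\,\pi(\cdot\mid Y_i)\big)\le\gamma pw. \tag{6}$$

Fix $i$, $J_{-i}$ and $Y_{-i}$. In each other cell, one of the two components is now fixed, so $a_{-i}$ and $u_{-i}$ are conditionally independent under $D_0$. Therefore

$$R_i(\alpha,b)=\mathbb E_{D_0}\big[R((\alpha,a_{-i}),(b,u_{-i}))\mid Y_{-i}\big]$$

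is a rectangle. If $Y_{-i}$ has positive probability under $\nu$, put $\lambda=R_i/\mathbb E_\pi R_i$. The law of cell $i$ under $\nu$, given $Y_{-i}$, is $\lambda\pi$. Averaged over a uniform $J_i$ and over $Y_i$, the $i$th divergence in Eq. 6 equals $\Psi(\lambda)/2$.

Now take $i$ and $J$ uniform, and draw $Y_{-i}$ from $\nu$. Eq. 6 gives $\mathbb E\,\Psi(\lambda)\le2\gamma p=\varepsilon\kappa p/2$. The density of $Y_{-i}$ under $\nu$ relative to $D_0$ is $\mathbb E_\pi R_i/Z$. Dropping the values of $Y_{-i}$ where this density is zero, and using Eq. 5, we obtain

$$\mathbb E_{D_1}R\ \ge\ Z\cdot\mathbb E\Big[\frac1r\sum_\alpha\lambda(\alpha,e_\alpha)\Big]\ \ge\ (1-\varepsilon/2)^2Z\ \ge\ (1-\varepsilon)Z.\qquad∎$$

## B Proof of Theorem 1

We use Markov's inequality for polynomials. If $\phi$ has degree at most $d$ and $|\phi|\le1$ on an interval of length $\ell$, then $|\phi'|\le2d^2/\ell$ on that interval. Applying it to averages of a Boolean polynomial is a standard technique [18].

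It suffices to prove that the gap $\rho$ is at least $(1-\varepsilon)^5n/d^2$, for $\varepsilon\le1/2$. We may assume that $\rho$ is finite. By taking $\delta$ small, we may also assume that $n$ is large. Let $r=\lceil2/\varepsilon\rceil$, so that $m\ge n/(2r)$ and $(r-1)m\ge(1-\varepsilon)n$.

Put $B=\lceil d^2/\varepsilon\rceil$ and $p_k=(1-\varepsilon)k/B$ for $k=1,\dots,B$. Each $p_k$ is at least $\varepsilon/(4d^2)$. Apply Lemma 4 at each of these densities, with $y=\mathbf 0$ and with $W$ the set of all cells. The total fraction of exceptional vectors $a$ is at most

$$B\varepsilon^{-1}(s+1)\,n\exp\Big(-\frac{\gamma\varepsilon n}{8rd^2}\Big)\le\exp\Big(\Big(\delta+3\delta^2-\frac{\gamma\varepsilon}{8r}\Big)\frac n{d^2}\Big).$$

Here we used $\ln n\le\delta^2n/d^2$. For small $\delta$ the bound is less than 1, so we can fix an $a$ that is not exceptional.

Let $\phi(p)$ be the mean of $L_{a,1}$ on a probe of density $p$. It is a polynomial of degree at most $d$, nonnegative on $[0,1]$, and $\phi(p_k)\le\rho/(1-\varepsilon)^2$ for all $k$. Since $L_{a,1}$ vanishes at $\mathbf 0$ and is at least 1 on unit vectors,

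$$\phi'(0)\ge(r-1)m\ge(1-\varepsilon)n.$$

Let $\Phi$ be the maximum of $\phi$ on $[0,1-\varepsilon]$. Markov's inequality for $\phi-\Phi/2$ gives $|\phi'|\le d^2\Phi/(1-\varepsilon)$ on this interval. Hence $\Phi\ge(1-\varepsilon)^2n/d^2$.

The maximizer lies within $(1-\varepsilon)/B$ of some $p_k$, and there $\phi(p_k)\ge(1-d^2/B)\Phi\ge(1-\varepsilon)\Phi$. Combining the bounds gives $\rho\ge(1-\varepsilon)^5n/d^2$. ∎

## C Proof of Theorem 2

We first show how to make several polynomials large at the same point.

**Lemma 5.** *For all $c$ and $d$ there are $N$ and $\eta>0$ with the following property. Let $1\le k\le c$. Let $P_1,\dots,P_k$ be polynomials of degree at most $d$ in binary variables $\zeta_{jl}$, where $0\le j\le k$ indexes a group and $l\in[N]$. Suppose that $|P_j(e_{jl})|\ge1$ for all $j\ge1$ and all $l$. Then some $\zeta$ with at least one 1 in every group satisfies $|P_j(\zeta)|\ge\eta$ for all $j\geq 1$.*

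*Proof.* Suppose not. Color each $\zeta$ that meets every group by an index $j$ with $|P_j(\zeta)|<\eta$. Let $h=cd+1$.

We use the product Ramsey theorem [11]. Fix subset sizes $b_0,\dots,b_k$, a number of colors and a target size. The theorem says that if the groups are large enough, then for any coloring of the tuples of subsets of these sizes, the groups can be shrunk to the target size so that all remaining tuples have one color.

Apply it once for each size vector in $[h]^{k+1}$. For $N$ large in terms of $c$ and $d$, this leaves $h$ variables in each group, on which the color of $\zeta$ depends only on its vector of group counts. Set all other variables to 0.

Some color $j$ occupies a set $\mathcal A$ containing at least a $1/c$ fraction of $[h]^{k+1}$. By the Schwartz–Zippel lemma, a nonzero polynomial of total degree at most $d$ vanishes on at most a $d/h<1/c$ fraction of this grid. So $\max_{\mathcal A}|q|$ is a norm on such polynomials $q$. Let $b^*$ be the count vector with 1 in group $j$ and 0 elsewhere. There are finitely many choices of $k$, $j$ and $\mathcal A$, so

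$$|q(b^*)|\le C_0\max_{\mathcal A}|q|$$

for a constant $C_0$ depending only on $c$ and $d$.

Fix a remaining variable $\zeta_{jl}$ in group $j$. Let $q(b)$ be the average of $P_j$ over all $\zeta$ with count vector $b$ and $\zeta_{jl}=1$. The average of a monomial is a product of normalized falling factorials, in $b_j-1$ for group $j$ and in $b_i$ for each other group. Thus $q$ is a polynomial of total degree at most $d$.

We have $|q|<\eta$ on $\mathcal A$, while $q(b^*)=P_j(e_{jl})$. For $\eta=1/C_0$ this is a contradiction. ∎

Now consider a scheme with finite gap $\rho$. Take $r=2$ and $p=\varepsilon=1/2$, with $\gamma$ from Lemma 3 and $N,\eta$ from Lemma 5. Put

$$A=\lceil6/\gamma\rceil,\qquad K=\Big\lfloor\frac{(n/2)^{1/c}}{1+AN}\Big\rfloor,\qquad b=\Big\lfloor\frac K{3^ccN}\Big\rfloor,\qquad\tau=4\rho\cdot2^{(c+1)N}.$$

Both $K$ and $b$ are $\Theta(n^{1/c})$. We show that if $s\le e^{K/2}$ and $n$ is large, then

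$$\tau\ge\frac{\eta b}{2d^2}. \tag{7}$$

This gives $\rho=\Omega(n^{1/c})$, and so proves the theorem.

**Regions.** A region of level 0 is one cell. Let $n_i$ be the number of cells in a region of level $i$. A region of level $i+1$ is a disjoint union of $K$ regions of level $i$, called its *children*, and $N$ *zones* of $AKn_i$ cells each. Then $n_c=(K(1+AN))^c\le m$. Fix one region of level $c$, together with all its descendants.

**Choosing $a$.** Consider a region of level $i+1$. Apply Lemma 4 to every nonempty union $W$ of its zones and every assignment $y$ supported on its children. There are at most $2^N4^{Kn_i}$ such pairs. Each excludes at most a fraction $2Sn\,e^{-3Kn_i}$ of the vectors $a$.

There are at most $cn$ regions of positive level, so the total excluded fraction is at most $2^{N+1}cSn^2e^{-K}<1$. Fix an $a$ that is not excluded. For all these pairs $(W,y)$,

$$t_a(y)=0\quad\Longrightarrow\quad\mathbb E_u\,\Lambda(a,y+u)\le4\rho. \tag{8}$$

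Write $L_j=L_{a,j}$, and suppose that Eq. 7 fails.

**Claim.** *For $0\le i\le c$, every region of level $i$ supports an assignment $x\ne\mathbf 0$ such that $t_a(x)=0$, $\Lambda(a,x)\le\tau$, and $|L_j(x)|>\tau$ for at least $i$ labels $j$.*

For such an assignment, $1\le L_{j(x)}(x)\le\tau$, so its own label is not among the $i$ large ones. The case $i=c$ is therefore a contradiction, and it remains to prove the claim.

For $i=0$, take the unit vector of the unselected variable in the cell. It has $\Lambda\le\rho\le\tau$ by Lemma 2. For a region of level $i+1\le c$, take the assignments that the claim gives in its $K$ children. There are three steps.

**I. Make each of $i+1$ polynomials large separately.** Each child's assignment has $i+1$ labels with $|L_j|\ge1$, namely its own label and $i$ large ones. Record these labels and the signs of their values. There are at most $3^c$ possible records, so at least $K/3^c$ children share one. Let $J$ be its set of $i+1$ labels. From these children, form $N$ bundles of $b$ assignments for each $j\in J$, with all bundles disjoint.

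Consider a bundle $x_1,\dots,x_b$ belonging to $j$. Let $\phi(p)$ be the mean of $L_j$ on a random sum that includes each of them independently with probability $p$. The supports are disjoint, so each sum is an assignment, and $\phi$ has degree at most $d$. Since $L_j(\mathbf 0)=0$ and the signs agree,

$$|\phi'(0)|=\Big|\sum_{l=1}^b L_j(x_l)\Big|\ge b.$$

By Markov's inequality on $[0,1]$, some sum has $|L_j|\ge b/(2d^2)$. Doing this in every bundle gives assignments $y_{jl}$, for $j\in J$ and $l\in[N]$. They have disjoint supports in the children, and satisfy $t_a(y_{jl})=0$ and $|L_j(y_{jl})|\ge b/(2d^2)$.

**II. Add probes.** Let $y_{01},\dots,y_{0N}$ be independent probes on the $N$ zones. For a binary vector $\zeta$, define

$$x(\zeta)=\sum_{j\in J\cup\{0\}}\ \sum_{l=1}^N\zeta_{jl}\,y_{jl}.$$

A nonempty sum of these probes is a probe on a union of zones. So if $\zeta$ meets group 0, Eq. 8 gives $\mathbb E\,\Lambda(a,x(\zeta))\le4\rho$. The sum of these expectations over all such $\zeta$ is at most $\tau$. Since $\Lambda\ge0$, we can fix the probes so that $\Lambda(a,x(\zeta))\le\tau$ for every $\zeta$ that meets group 0.

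**III. Combine.** Apply Lemma 5 to the polynomials $P_j(\zeta)=(2d^2/b)\,L_j(x(\zeta))$ for $j\in J$. It gives a $\zeta$ meeting every group, with

$$|L_j(x(\zeta))|\ge\frac{\eta b}{2d^2}>\tau\qquad\text{for all }j\in J.$$

The assignment $x(\zeta)$ is nonzero and has $t_a=0$, and step II gives $\Lambda(a,x(\zeta))\le\tau$. This proves the claim, and with it Theorem 2. ∎

## D Proof of Theorem 4

A *tile* has four terminal variables $x_{\mathrm W},x_{\mathrm N},x_{\mathrm E},x_{\mathrm S}$, a center $o$, and three carry variables $e_1,e_2,e_3$. Its penalty is

$$(x_{\mathrm W}+x_{\mathrm N}-o-2e_1)^2+(o+x_{\mathrm N}-x_{\mathrm E}-2e_2)^2+(o+x_{\mathrm W}-x_{\mathrm S}-2e_3)^2.$$

Each value of $(x_{\mathrm W},x_{\mathrm N})$ has exactly one extension with zero penalty. In it, $o=x_{\mathrm W}\oplus x_{\mathrm N}$, $x_{\mathrm E}=x_{\mathrm W}$ and $x_{\mathrm S}=x_{\mathrm N}$. The graph of the tile consists of three triangles around $o$, each with a carry inside. It is planar, with the terminals in compass order on the outer face.

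Form a graph $H$ from a $k\times k$ array of tiles. Join the facing terminals of adjacent tiles by edges, and penalize their squared differences. In each diagonal tile, also add the penalty $(x_{\mathrm W}-x_{\mathrm N})^2$.

The assignments of zero penalty correspond to the vectors $x\in\{0,1\}^k$, with row $i$ and column $i$ both carrying $x_i$. Each variable of tile $(i,j)$ is a function of $(x_i,x_j)$ that vanishes at $(0,0)$. The edge between its west and north terminals has endpoints carrying $x_i$ and $x_j$. Given a model $g$ on $K_k$, place its terms on these nodes and edges, and add a large multiple of the penalty. This gives a model on $H$ with the same margin.

The tile is a fixed plane graph. A sufficiently fine $C\times C$ grid therefore contains it as a minor, with the branch sets of the terminals containing the midpoints of the four sides. Hence $H$ is a minor of the $Ck\times Ck$ grid, and so of $G$.

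Transfer the model to $G$ by placing each term on a corresponding node or edge. Add sufficiently large penalties for disagreement along edges inside a branch set, and for a 1 at any unused node. We obtain a model $g'$ on $G$, and an injective map $\sigma$ from $\{0,1\}^k$ to assignments of $G$, such that

$$\sigma(\mathbf 0)=\mathbf 0,\qquad g'(\sigma(x))=g(x),\qquad\Delta(g')=\Delta(g).$$

The map $\sigma$ does not depend on $g$, and each of its coordinates depends on at most two bits of $x$.

A monomial of degree at most $d$ in $\sigma(x)$ is thus a polynomial of degree at most $2d$ in $x$, with no constant term. So there is a linear map $\Sigma$ taking the order-$2d$ vector of $x$ to the order-$d$ vector of $\sigma(x)$. The polyhedra $Q'_j=\Sigma^{-1}(Q_j)$ form a scheme for $K_k$ of size $s$.

If $\mu\in\mathcal M_{2d}\cap Q'_j$, then $\Sigma\mu\in\mathcal M_d\cap Q_j$. Therefore

$$g(\mu)=g'(\Sigma\mu)\ge\Delta(g')/\rho=\Delta(g)/\rho.\qquad∎$$

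[^1]: Our models have node potentials. The compact description of the planar cut polytope mentioned in [10] concerns Ising models with no external field.
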